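Claude

*Autonomous unpublished manuscript*

Research Article

# A Fixed-Memory Forward Method with Logarithmic Complexity for Discontinuous Piecewise Affine Monotone Inclusions

We ask how quickly a monotone inclusion can be solved when its operator has jumps and can only be evaluated. We give a method that stores a fixed number of vectors and uses no objective values and no exact resolvents. For every solvable, everywhere defined, piecewise affine monotone inclusion in $R^N$, it returns a point within $O(\varepsilon)$ of the solution set after $O(\log(1/\varepsilon))$ evaluations. This order is optimal. Neither uniqueness nor strict complementarity is required. Operators that are Lipschitz on finitely many polyhedral cells are also covered, provided that an error bound holds. The analysis is in exact arithmetic, and the constants depend on the instance and may be very large.

## 1. Introduction

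Consider the separable problem
$$\min\ \theta_1(x)+\theta_2(y),\qquad \text{s.t. } Ax-y=0,\tag{1}$$
with finite convex functions on $R^n$ and $R^m$. Given selections $f(x)\in\partial\theta_1(x)$ and $g(y)\in\partial\theta_2(y)$, the associated monotone operator is
$$F(w)=\big(f(x)-A^T\lambda,\ g(y)+\lambda,\ Ax-y\big),\qquad w=(x,y,\lambda).\tag{2}$$

Building on [2], Zeng, Yang, and Peng [1] proposed the LSPPAD method. It evaluates $f$ and $g$, stores a few vectors, and doubles its penalty until a secant test is passed. Their analysis assumes differentiability. Their experiment, however, is on
$$\min\ \tfrac12\|Dx-b\|^2+\mu\|y\|_1,\qquad \text{s.t. } x-y=0,\tag{3}$$
with the discontinuous selection $g(y)=\mu\,\mathrm{sign}(y)$.

The analysis cannot carry over to (3). When $y$ is unconstrained, steps (s2) and (s3) of [1] give $\hat\lambda^k=-g(y^k)$. Hence $\lambda^k-\hat\lambda^k\to0$ and $\lambda^k\to\lambda^*$ can both hold only if $\lambda^*\in\{0,\pm\mu\}^n$. For $n=1$, $D=1$, and $0<b<\mu$, the only multiplier is $-b$.

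This suggests a question. *With the information and the storage of the LSPPAD method, namely values of $F$ and a few vectors, can one converge linearly when $F$ jumps?* We show that one can, for every solvable, everywhere defined, piecewise affine monotone operator. The operator need not come from an optimization problem, and its cells are unknown to the method.

Recent forward methods with line search dispense with Lipschitz continuity, but retain continuity [3, 4]. Bundle methods handle discontinuous monotone operators by accumulating past values [5]. The ellipsoid method attains a logarithmic count, but stores an $N\times N$ matrix [6]. Geometrically decreasing subgradient steps converge linearly at sharp minima [7], but the solutions of (3) are usually not sharp.

The closest results concern minimization and use objective values. Davis and Jiang [8] obtained a local bound $O(\log^3(1/\varepsilon))$ under quadratic growth and an active manifold assumption; see also [9]. Zhang and Sra [10] obtained linear convergence for convex piecewise smooth functions with quadratic growth, storing at least as many cuts as there are pieces. Both papers allow curved kinks, which we do not. Neither applies to the operator (2), which is not a subgradient. We know of no earlier logarithmic bound with a fixed number of vectors for discontinuous piecewise affine monotone inclusions.

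Section 2 describes the method. Section 3 studies the operator near a generic solution, and Section 4 proves the complexity bound. Section 5 returns to (1) and gives a matching lower bound, and Section 6 concludes. We write $P_S$ for the projection onto $S$, $B(p,r)$ for a closed ball, and $B=B(0,1)$.

## 2. Method Description

We make two assumptions.

**(A)** The map $T:R^N\to R^N$ is monotone and Borel measurable. Finitely many hyperplanes divide $R^N$ into open *cells* $C_i$, and on each $C_i$ the map $T$ agrees with an $L$-Lipschitz map $T_i:R^N\to R^N$.

By Lemma 2 below, $T$ has a unique maximal monotone extension $\bar T$. We seek a point of $W^*=\bar T^{-1}(0)$.

**(B)** The set $W^*$ is nonempty, and there is $c>0$ such that $\mathrm{dist}(w,W^*)\le c\|q\|$ whenever $q\in\bar T(w)$ and $\|q\|\le1/c$.

We call $T$ *piecewise affine* if all $T_i$ are affine. In that case the error bound in (B) is automatic. The resolvent $J_\theta=(I+\theta\bar T)^{-1}$, used only in the analysis, satisfies
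$$\|J_\theta p-w^*\|^2+\|p-J_\theta p\|^2\le\|p-w^*\|^2,\qquad w^*\in W^*.\tag{4}$$

Two subroutines depend on an integer $\kappa\ge2$.

*The sweep $S(p;s,s')$.* Put $p_0=p$, $s_j=(1-\kappa^{-2})^js$, and $t_j=s_j/\kappa$. Iterate $p_{j+1}=p_j-t_jT(p_j)$, and return the first $p_j$ for which $s_j\le s'$.

*The resolvent estimate $R(p,\theta)$.* Put $z_2=0$, iterate
$$z_{j+1}=P_{B(0,\kappa)}\big(z_j-j^{-1}(\theta T(z_j)+z_j-p)\big),\qquad j=2,\dots,\kappa^{34},$$
and return the last point.

The tolerance is $\varepsilon=2^{-l}$ for an integer $l\ge1$.

*One Trial.* Let $\kappa$ and a triple of vectors $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ be given. Put $\delta_k=2^{-k}\kappa^{-3}$, let $\bar k$ be the least $k$ with $\delta_k\le\varepsilon^2\kappa^{-8}$, and put $\delta_*=\delta_{\bar k}$ and $\rho=\delta_*^4$.

**(s1)** Compute
$$w^0=R(\zeta_0,\kappa^8),\quad a^0=R(w^0+\kappa^{-3}\zeta_1,\kappa^{-2}),\quad \hat e=\kappa^3(a^0-w^0),\quad \xi=\hat e+\zeta_2/\kappa .$$

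**(s2)** Compute the *anchor* $a=S(a^0;\kappa^{-7},\rho/\kappa)$ and set $u=0$. For a unit vector $d$, write
$$\Delta(d)=T(a+\rho d)-T(a-\rho d).$$

**(s3)** For $k=0,\dots,\bar k-1$, put $\delta=\delta_k$ and $z=w^k$. Repeat the following three operations $\kappa^6$ times, and then set $w^{k+1}=z$.

1. Evaluate $T(y)$ at $y=z+\kappa^{-2}\delta\xi$.
2. Repeat $\kappa^2$ times: put $E=T(y)-u$ and, if $E\ne0$, replace $u$ by $u+\kappa^{-1}\|E\|\,\Delta(E/\|E\|)$.
3. Put $h=T(y)-u+(z-w^k)/\kappa$ and replace $z$ by $S(z-\kappa^{-4}h;\ \kappa^{-3}\delta,\ \kappa^{-4}\delta/2)$.

**(s4)** Compute $p=S(w^{\bar k}+\kappa^5\delta_*\hat e;\kappa\delta_*,\delta_*^2)$, and run a second sweep $S(p;\kappa\delta_*,\delta_*^2)$. With its evaluation points $p_j$ and the weights $c_j=t_j/\sum_i t_i$, form
$$\hat w=\sum_j c_jp_j,\qquad \hat q=\sum_j c_jT(p_j),\qquad \Gamma=\sum_j c_j\langle T(p_j),p_j\rangle-\langle\hat q,\hat w\rangle .$$
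The trial *passes* if $\|\hat q\|+\sqrt{|\Gamma|}\le\varepsilon$.

*The Method.* Run trials for $\kappa=2,3,\dots$ with independent standard Gaussian triples. Return $\hat w$ from the first trial that passes.

The sums in (s4) are running sums, so the number of stored vectors is an absolute constant. A sweep takes at most $1+\kappa^2\ln(s/s')$ steps, and $\bar k\le1+\log_2(\kappa^5/\varepsilon^2)$. Hence a trial uses at most
$$C_0\big(\kappa^{34}+\kappa^9\log(1/\varepsilon)\big)\tag{5}$$
evaluations, where $C_0$ is absolute. The exponents have not been optimized.

*Remark 1.* (1) A sweep resembles the line search of [1], except that it keeps each trial point while the penalty $1/t_j$ grows. It is the geometric step rule of Shor and Goffin [7]. Returning to a valley between steps along it goes back to Gelfand and Tsetlin [11]. Each pass of the outer loop of (s3) approximates a proximal point step [12]. The test in (s4) rests on the transportation formula used in [5].

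(2) Near a solution, $T$ has a large component across the valley and a small one along it. Davis and Jiang [8] cancel the large component geometrically, and operation 2 follows their idea. Doing this afresh at accuracy $\delta$ costs about $\log(1/\delta)$ evaluations per step. Two devices remove that factor here. The secant differences $\Delta(d)$, which make a secant test fail at a jump, supply almost exact normal vectors. The offset $\xi$ keeps the large component from jumping between queries, so that $u$ can be reused.

## 3. The Geometry near a Generic Solution

**Lemma 2.** *Under (A), $T$ has exactly one maximal monotone extension, namely*
$$\bar T(w)=\mathrm{conv}\{T_i(w):w\in\mathrm{cl}\,C_i\}.$$
*If $d$ belongs to the tangent cone of $\mathrm{cl}\,C_i$ at $w$, then*
$$\max_{q\in\bar T(w)}\langle q,d\rangle=\langle T_i(w),d\rangle.\tag{6}$$
*If $T$ is piecewise affine and $W^*\neq\emptyset$, then (B) holds.*

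*Proof.* Any maximal monotone extension $\bar T$ has a closed graph and convex values, so $\bar T(w)$ contains the stated hull. If $w+td\in C_i$ for small $t>0$, monotonicity gives $\langle q,d\rangle\le\langle T_i(w),d\rangle$ for all $q\in\bar T(w)$. By continuity in $d$, this proves (6). The tangent cones cover $R^N$, so $\bar T(w)$ and the hull have the same support function and coincide.

Now let the $T_i$ be affine. On each relatively open face of the arrangement, the adjacent cells and their tangent cones are fixed. There, by (6), the relation $q\in\bar T(w)$ amounts to finitely many inequalities $\langle q,d\rangle\le\langle T_i(w),d\rangle$, which are affine in $(w,q)$. Taking closures shows that the graph of $\bar T$ is a finite union of polyhedra. Robinson [13] proved that a multifunction with such a graph is locally upper Lipschitz at every point. Applied to $\bar T^{-1}$ at $0$, this gives (B). □

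From now on assume (A) and (B). For $\bar w\in W^*$, let $D_i$ be the tangent cones at $\bar w$ of the closed cells containing $\bar w$. Fix finitely many generators for each cone. We call $\bar w$ *generic* if the following two conditions hold.

- (i) Every hyperplane of the arrangement through $\bar w$ contains $W^*$.
- (ii) For each generator $d$ of each $D_i$, the function $w\mapsto\langle T_i(w),d\rangle$ is either nonzero at $\bar w$ or zero on a neighborhood of $\bar w$ in $W^*$.

Generic solutions form a nonempty, relatively open subset of $W^*$. Indeed, $W^*$ is convex, so (i) holds on a nonempty relatively open set, and there the cones $D_i$ are locally constant. Start from a relatively open piece on which they are constant. Take the finitely many functions in (ii) in turn, and pass to the subset where the function is nonzero unless that subset is empty.

Fix a generic $\bar w$. For $w^*\in W^*$, let $\psi_{w^*}$ be the support function of $\bar T(w^*)$. It is nonnegative because $0\in\bar T(w^*)$. Put
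$$K=\{d:\psi_{\bar w}(d)=0\},\qquad M=\bar w+K,\qquad U=\mathrm{span}\,K,\qquad V=U^\perp .$$
The polyhedron $M$ is the valley of Remark 1.

Call $e\in\mathrm{ri}\,K$ a *generic direction* if every hyperplane of the arrangement through both $\bar w$ and $\bar w+e$ contains $\bar w+U$. Such directions form a nonempty, relatively open subset of $K$. Fix one, and choose $\eta>0$ so that every hyperplane of the arrangement through $\bar w$ that meets $B(\bar w+e,\eta)$ contains $\bar w+U$.

**Lemma 3.** *There are a ball $\Omega$ centered at $\bar w$ and constants $\sigma,G>0$ such that $\|q\|\le G$ for $q\in\bar T(\Omega)$, and the following hold for all $w^*\in W^*\cap\Omega$ and $w\in\Omega$, with $\psi=\psi_{w^*}$.*

*(a) $\sigma\,\mathrm{dist}(d,K)\le\psi(d)\le G\,\mathrm{dist}(d,K)$ for all $d$, and $w^*+K=M$.*

*(b) $\bar T(w)\subset\partial\psi(w-w^*)+L\|w-w^*\|B$.*

*(c) $\langle q,w-P_Mw\rangle\ge\frac\sigma2\mathrm{dist}(w,M)$ for $q\in\bar T(w)$. In particular, $\|q\|<\sigma/2$ implies $w\in M$.*

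*(d) If $w\in B(w^*+re,\eta r)$ with $r>0$, then $\|P_UT(w)\|\le L\|w-w^*\|$. If $\tilde w\in M\cap\Omega$ lies in the same ball, then $\|P_U(T(w)-T(\tilde w))\|\le L\|w-\tilde w\|$.*

*(e) If $e\in D_i$, then $P_UT_i(w^*)=0$. If, moreover, $w\in M+\mathrm{int}\,D_i$, then $\|T(w)-T_i(w^*)\|\le L\|w-w^*\|$.*

*Proof.* Choose $\Omega$ so small that it meets only hyperplanes through $\bar w$. By (i), the tangent cones at $w^*$ are the same $D_i$. By (6), $\psi=\langle T_i(w^*),\cdot\rangle$ on $D_i$.

(a) By (ii), after shrinking $\Omega$ we have $\frac12\psi_{\bar w}\le\psi\le2\psi_{\bar w}$ on all generators, and hence everywhere. The lower bound now follows from Hoffman's error bound for linear inequalities [14], applied to $K$. The upper bound holds because $\psi$ is $G$-Lipschitz. Monotonicity gives $\psi_{\bar w}(w^*-\bar w)\le0$ and $\psi(\bar w-w^*)\le0$. Thus $\pm(w^*-\bar w)\in K$, and $w^*+K=M$.

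(b) If $w\in\mathrm{cl}\,C_i$, then $w-w^*\in D_i$, so $T_i(w^*)\in\partial\psi(w-w^*)$. Now apply Lemma 2.

(c) Take $w^*=\bar w$. Every $v\in\partial\psi(w-\bar w)$ satisfies $\langle v,w-P_Mw\rangle\ge\psi(w-\bar w)\ge\sigma\,\mathrm{dist}(w,M)$. Use (b), with $\Omega$ of radius at most $\sigma/(2L)$.

(e) The linear function $\langle T_i(w^*),\cdot\rangle$ is nonpositive on $K$ and vanishes at $e\in\mathrm{ri}\,K$. It therefore vanishes on $U$. For $d'\in K$ and $d\in D_i$,
$$\langle T_i(w^*),d'+d\rangle\le\psi(d'+d)\le\psi(d)=\langle T_i(w^*),d'+d\rangle .$$
So $\partial\psi=\{T_i(w^*)\}$ on the open set $K+\mathrm{int}\,D_i$, and (b) gives the claim.

(d) Every hyperplane that meets both $\Omega$ and this ball contains $\bar w+U$. Hence each closed cell $\mathrm{cl}\,C_i$ containing $w$ has $e\in D_i$, and the first claim follows from (e) and Lemma 2. Each such cell also contains $\tilde w$, so $T(w)\in\bar T(\tilde w)+L\|w-\tilde w\|B$. Its tangent cone at $\tilde w$ contains $U$. By (6), all elements of $\bar T(\tilde w)$ then have the same projection onto $U$. □

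**Lemma 4.** *Let $\kappa$ be sufficiently large. Suppose that $\mathrm{dist}(p,M)\le s$, $B(p,\kappa^2s)\subset\Omega$, and $0<s'\le s/2$. Then $p^+=S(p;s,s')$ satisfies $\mathrm{dist}(p^+,M)\le s'$. All points of the sweep lie in $B(p,G\kappa s)$, and $\kappa s/2\le\sum t_j\le\kappa s$. For every $z^\circ$ and $q^\circ\in\bar T(z^\circ)$,*
$$\|p^+-z^\circ\|^2\le\|p-z^\circ\|^2+G^2s^2+2\kappa s\|q^\circ\|\big(\|p-z^\circ\|+G\kappa s\big).\tag{7}$$

*Proof.* The first $j$ step lengths sum to $\kappa(s-s_j)$. This gives the bounds on $\sum t_j$ and, by induction, the location of the points. Put $d_j=\mathrm{dist}(p_j,M)$ and suppose that $d_j\le s_j$. By Lemma 3(c),
$$d_{j+1}^2\le d_j^2-\sigma d_js_j/\kappa+G^2s_j^2/\kappa^2 .$$
The right side is convex in $d_j$. For large $\kappa$, it is at most $s_{j+1}^2$ at both $d_j=0$ and $d_j=s_j$. Hence $d_{j+1}\le s_{j+1}$.

For (7), expand $\|p_{j+1}-z^\circ\|^2$ and use $\langle T(p_j),p_j-z^\circ\rangle\ge\langle q^\circ,p_j-z^\circ\rangle$. Then sum over $j$, noting that $\sum t_j^2\le s^2$. □

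## 4. Convergence Analysis

Call a triple $\zeta$ *good* if $\bar w=P_{W^*}\zeta_0$ is generic, $e=P_K\zeta_1$ is a generic direction for $\bar w$, and $\zeta_2$ is parallel to none of the hyperplanes. Projections are continuous, and $K$ is locally constant by Lemma 3(a). The good triples therefore form a nonempty open set.

In Lemmas 5–7 and Lemma 8(b), a good triple is fixed and $\kappa$ is sufficiently large. The threshold for $\kappa$ and all constants in $O(\cdot)$ depend only on $T$ and $\zeta$. They do not depend on $\varepsilon$ or $k$. The estimates will keep all points of (s2)–(s4) within $o(1)$ of $\bar w$ as $\kappa\to\infty$, so Lemmas 3 and 4 apply to them.

**Lemma 5.** *In (s1), $w^0\to\bar w$ as $\kappa\to\infty$, and*
$$\mathrm{dist}(w^0,W^*)=O(\kappa^{-8}),\qquad \mathrm{dist}(a^0,M)=O(\kappa^{-8}),$$
$$\hat e=e+O(\kappa^{-2}),\qquad \mathrm{dist}(\hat e,K)=O(\kappa^{-5}).$$
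*Moreover, there is an index $i$ such that $e\in D_i$ and $B(\xi,\kappa^{-2})\subset\mathrm{int}\,D_i$.*

*Proof.* Let $p=O(1)$ and $\theta\le\kappa^8$. By (4), $J_\theta p\in B(0,\kappa)$. On this ball, $\|\theta T(z)+z-p\|\le H=O(\kappa^9)$ and
$$\langle\theta T(z)+z-p,z-J_\theta p\rangle\ge\|z-J_\theta p\|^2 .$$
The errors $b_j=\|z_j-J_\theta p\|^2$ thus satisfy $b_{j+1}\le(1-2/j)b_j+H^2/j^2$. By induction, $b_j\le H^2/j$ for $j\ge3$. Hence $R(p,\theta)=J_\theta p+O(\kappa^{-8})$.

Let $J=J_{\kappa^8}\zeta_0$. Since $\kappa^{-8}(\zeta_0-J)\in\bar T(J)$, (4) and (B) give $\mathrm{dist}(J,W^*)=O(\kappa^{-8})$. Consequently $\|\zeta_0-J\|\ge\|\zeta_0-\bar w\|-o(1)$, and (4) gives $J\to\bar w$. This proves the claims on $w^0$.

Next let $w^*=P_{W^*}w^0$, $p=w^0+\kappa^{-3}\zeta_1$, and $J'=J_{\kappa^{-2}}p$. By (4), both $J'-w^*$ and $p-J'$ are $O(\kappa^{-3})$. So $\kappa^2(p-J')\in\bar T(J')$ is $O(1/\kappa)$, and $J'\in M$ by Lemma 3(c). By Lemma 3(b), this vector equals $v+O(\kappa^{-3})$ with $v\in\partial\psi_{w^*}(J'-w^*)$. Such a $v$ is normal to $M$ at $J'$. Therefore
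$$J'=P_M\big(p+O(\kappa^{-5})\big)=w^*+\kappa^{-3}e+O(\kappa^{-5}).$$
Since $a^0=J'+O(\kappa^{-8})$ and $\hat e=\kappa^3(J'-w^*)+O(\kappa^{-5})$, the claims on $a^0$ and $\hat e$ follow.

Finally, $\zeta_2$ is parallel to no hyperplane. So there are an index $i$ and $\eta'>0$ with $B(e+t\zeta_2,\eta't)\subset\mathrm{int}\,D_i$ for all small $t>0$. Take $t=1/\kappa$. □

**Lemma 6.** *For every unit vector $d$,*
$$\Delta(d)=O(1),\qquad P_U\Delta(d)=O(\rho).$$
*If $\|P_Vd\|\ge1/2$, then $\langle\Delta(d),d\rangle\ge\sigma/2$.*

*Proof.* Let $w^*=P_{W^*}w^0$ and $\psi=\psi_{w^*}$. By Lemmas 4 and 5, $\mathrm{dist}(a,M)\le\rho/\kappa$, and the points $a\pm\rho d$ and $P_Ma$ lie within $O(\kappa^{-5})$ of $w^*+\kappa^{-3}e$. The first two claims follow from Lemma 3(d), with $r=\kappa^{-3}$ and $\tilde w=P_Ma$.

By Lemma 3(b), $T(a+\rho d)=v+O(\kappa^{-3})$ with $v\in\partial\psi(a+\rho d-w^*)$. Since $M\subset\bar w+U$, Lemma 3(a) gives
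$$\langle v,\rho d\rangle\ge\psi(a+\rho d-w^*)-\psi(a-w^*)\ge\sigma\rho\|P_Vd\|-(\sigma+G)\rho/\kappa .$$
Adding the same estimate for $-d$ gives $\langle\Delta(d),d\rangle\ge2\sigma\|P_Vd\|-O(1/\kappa)$. □

The next lemma is the core of the argument. It shows that the error halves at a cost independent of the accuracy already reached.

**Lemma 7.** *For $0\le k\le\bar k$,*
$$\mathrm{dist}(w^k,W^*)\le\delta_k,\qquad \mathrm{dist}(w^k,M)\le\kappa^{-4}\delta_k,$$
*and $\|w^{k+1}-w^k\|\le2\delta_k$ for $k<\bar k$.*

*Proof.* The case $k=0$ follows from Lemma 5. Assume the claims up to $w^k$, where $k<\bar k$, and put
$$\delta=\delta_k,\qquad w^*=P_{W^*}w^k,\qquad z^\circ=J_\kappa w^k,\qquad q^\circ=(w^k-z^\circ)/\kappa\in\bar T(z^\circ).$$
By (4), $\|z^\circ-w^*\|\le\delta$ and $\|q^\circ\|\le\delta/\kappa$. Hence $z^\circ\in M$ by Lemma 3(c), and $\mathrm{dist}(z^\circ,W^*)\le c\delta/\kappa$ by (B). We show by induction over the operations of (s3) that
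$$\|z-z^\circ\|\le\delta,\qquad \mathrm{dist}(z,M)\le\kappa^{-4}\delta,\qquad \|P_Uu\|\le\kappa^{-2}\delta_*.\tag{8}$$
The first two bounds hold when $z=w^k$, and the third holds when $u=0$.

*Step 1: the query.* Let $i$ be the index from Lemma 5. By (8), $y\in M+\mathrm{int}\,D_i$ and $\|y-w^*\|\le3\delta$. Lemma 3(e) gives
$$\|T(y)-T_i(w^*)\|\le3L\delta,\qquad \|P_UT(y)\|\le3L\delta.\tag{9}$$
The preceding query $y'$, if there is one, also lies in $M+\mathrm{int}\,D_i$ and within $O(\delta)$ of $w^*$. This remains true if it was made at index $k-1$. Therefore
$$T(y)-T(y')=O(\delta).\tag{10}$$

*Step 2: the cancellation.* Put $C_1=3L+1$. We claim that operation 2 ends with
$$\|T(y)-u\|\le3C_1\delta.\tag{11}$$
By (8) and (9), $\|P_UE\|\le C_1\delta$. Consider one update, with $d=E/\|E\|$. The new residual is $\|E\|(d-\Delta(d)/\kappa)$.

- If $\|P_Vd\|\ge1/2$, Lemma 6 shows that its norm is at most $(1-\sigma/(4\kappa))\|E\|$.
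- Otherwise $\|E\|\le2C_1\delta$, and its norm is at most $3C_1\delta$.

After $\kappa^2$ updates the norm is thus at most $\max\{e^{-\sigma\kappa/4}\|E_0\|,3C_1\delta\}$, where $E_0$ is the initial residual. At the first query of the trial, $\|E_0\|\le G$ and $\delta=\kappa^{-3}$. At each later query, $E_0=O(\delta)$ by (10) and the preceding instance of (11). In both cases (11) follows.

The same estimates show that $E=O(1)$ throughout. By Lemma 6, each update changes $P_Uu$ by $O(\rho)$. The whole trial contains at most $\kappa^8\bar k\le\delta_*^{-2}$ updates. Hence $P_Uu=O(\delta_*^2)$. Since $\delta_*\le\kappa^{-8}$, the third bound in (8) is preserved.

*Step 3: the descent direction.* Put $\tilde z=P_Mz$ and $m=(\tilde z+z^\circ)/2\in M$. Let $q_m$ be a cluster point of $T(m+t\xi)$ as $t\downarrow0$. Then $q_m\in\bar T(m)$, and Lemma 3(e) with (9) gives $T(y)-q_m=O(\delta)$. Also,
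$$y-m=\tfrac12(\tilde z-z^\circ)+O(\kappa^{-2}\delta).$$
Monotonicity between $y$ and $m$, and then between $m$ and $z^\circ$, gives
$$\langle T(y)-q_m,\tilde z-z^\circ\rangle\ge-O(\kappa^{-2}\delta^2),\qquad \langle q_m-q^\circ,\tilde z-z^\circ\rangle\ge0 .$$
Since $\tilde z-z^\circ\in U$, (8) gives $\langle u,\tilde z-z^\circ\rangle=O(\kappa^{-2}\delta^2)$. Thus
$$\langle T(y)-u-q^\circ,\tilde z-z^\circ\rangle\ge-O(\kappa^{-2}\delta^2).$$
By (8) and (11), we may replace $\tilde z$ by $z$ here. Since $h=T(y)-u-q^\circ+(z-z^\circ)/\kappa$, we obtain
$$\langle h,z-z^\circ\rangle\ge\kappa^{-1}\|z-z^\circ\|^2-O(\kappa^{-2}\delta^2),\qquad h=O(\delta).\tag{12}$$

*Step 4: the contraction.* The point $z-\kappa^{-4}h$ is within $O(\kappa^{-4}\delta)\le\kappa^{-3}\delta$ of $M$, so Lemma 4 applies. The new point $z^+$ satisfies $\mathrm{dist}(z^+,M)\le\kappa^{-4}\delta/2$. The last two terms of (7) are $O(\kappa^{-6}\delta^2)$ and $O(\kappa^{-3}\delta^3)$, and $\delta\le\kappa^{-3}$. Together with (12), this yields
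$$\|z^+-z^\circ\|^2\le(1-2\kappa^{-5})\|z-z^\circ\|^2+O(\kappa^{-6}\delta^2).$$
So (8) is preserved. After $\kappa^6$ repetitions,
$$\|w^{k+1}-z^\circ\|^2\le\big(e^{-2\kappa}+O(1/\kappa)\big)\delta^2 .$$
Since $\mathrm{dist}(z^\circ,W^*)\le c\delta/\kappa$ and $\|z^\circ-w^k\|\le\delta$, all three claims follow for $w^{k+1}$. □

**Lemma 8.** *(a) For any $\kappa$ and any triple, a trial that passes has $\|\hat w-J_1\hat w\|\le\varepsilon$.*

*(b) For a good triple and all sufficiently large $\kappa$, the trial passes for every $\varepsilon$.*

*Proof.* (a) Put $q=\hat w-J_1\hat w\in\bar T(J_1\hat w)$. By monotonicity,
$$0\le\sum_jc_j\langle T(p_j)-q,\ p_j-J_1\hat w\rangle=\Gamma+\langle\hat q,q\rangle-\|q\|^2 .$$
Hence $\|q\|\le\|\hat q\|+\sqrt{|\Gamma|}$.

(b) Put $r=\kappa^5\delta_*\le\kappa^{-3}\varepsilon^2$ and $w^*=P_{W^*}w^{\bar k}$. By Lemmas 5 and 7, the point $w^{\bar k}+r\hat e$ is within $O(\delta_*)$ of $M$ and within $O(\kappa^{-2}r)$ of $w^*+re$. By Lemma 4, both sweeps in (s4) stay within $O(\kappa^{-2}r)$ of $w^*+re$. Lemma 3(d) then gives $P_U\hat q=O(r)$. Also $\Gamma=\sum c_j\langle T(p_j),p_j-\hat w\rangle=O(r)$.

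The second sweep starts and ends within $\delta_*^2$ of $M\subset\bar w+U$. Its displacement is $-\hat q\sum t_j$, and $\sum t_j\ge\kappa^2\delta_*/2$. Hence $\|P_V\hat q\|\le4\delta_*/\kappa^2$. Altogether, $\|\hat q\|+\sqrt{|\Gamma|}=O(\kappa^{-3/2}\varepsilon)\le\varepsilon$. □

**Theorem 9.** *Suppose that (A) and (B) hold. In particular, $T$ may be any piecewise affine map satisfying (A) with $W^*\ne\emptyset$.*

*(a) There is a random variable $C$, independent of $\varepsilon$ and with finite expectation, such that the method stops after at most $C\log(1/\varepsilon)$ evaluations of $T$. Its output satisfies $\|\hat w-J_1\hat w\|\le\varepsilon$. If $\varepsilon\le1/c$, it also satisfies $\mathrm{dist}(\hat w,W^*)\le(1+c)\varepsilon$.*

*(b) If the random triples are replaced by a fixed sequence in which every rational triple occurs infinitely often, the same statements hold with a deterministic constant $C$.*

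*(c) If $W^*=\{w^*\}$ and $0\in\mathrm{ri}\,\bar T(w^*)$, then the probability that a trial passes tends to one as $\kappa\to\infty$, uniformly in $\varepsilon$.*

*Proof.* The bounds on the output follow from Lemma 8(a) and (B), applied at $J_1\hat w$.

Let $\pi>0$ be the Gaussian measure of the set of good triples. Let $\mathcal A_\kappa$ be the event that trial $\kappa$ passes for every dyadic $\varepsilon$. Lemma 8(b) and Fatou's lemma give $\liminf_\kappa\Pr(\mathcal A_\kappa)\ge\pi$. These events are independent, so the first index $\hat\kappa$ at which one occurs has a geometrically decaying tail. By (5), the total number of evaluations is at most
$$C_0\big(\hat\kappa^{35}+\hat\kappa^{10}\log(1/\varepsilon)\big).$$
This proves (a).

The good triples form a nonempty open set, so one of them is rational. In (b), that triple is used with arbitrarily large $\kappa$, and Lemma 8(b) applies.

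In (c), the unique solution is generic and $K$ is a subspace. Then $P_K\zeta_1$ is almost surely a generic direction, so $\pi=1$. □

## 5. Application and Optimality

We return to the question of Section 1.

**Corollary 10.** *Let $\theta_1$ and $\theta_2$ be finite, convex, and piecewise linear-quadratic, and suppose that (1) has a solution. Let $f$ and $g$ be any Borel subgradient selections. Applied to $T=F$, the method returns a triple $(x,y,\lambda)$ within $O(\varepsilon)$ of the set of KKT triples, using $O(\log(1/\varepsilon))$ evaluations of $F$ in expectation. This holds for every instance of (3) with $\mu>0$ and $g=\mu\,\mathrm{sign}$.*

*Proof.* The map $F$ is monotone. It is affine on the cells cut out by the hyperplanes that bound the pieces of $\theta_1$ and $\theta_2$. Replacing $f$ and $g$ by $\partial\theta_1$ and $\partial\theta_2$ gives a maximal monotone extension, whose zeros are the KKT triples. Such a triple exists because both functions are finite. Apply Theorem 9. Problem (3) is solvable by coercivity. □

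The order of the bound cannot be improved, even when the constant may depend on the instance.

**Proposition 11.** *Let $T_b(w)=\mathrm{sign}(w-b)$ on $R$, and fix any deterministic method that accesses $T_b$ only through evaluations. For almost every $b\in[0,1]$ and all sufficiently small dyadic $\varepsilon$, the method needs more than $\frac12\log_2(1/\varepsilon)$ evaluations to return a point within $\varepsilon$ of $b$.*

*Proof.* Let $\varepsilon=2^{-l}$. Runs with at most $l/2$ evaluations have at most $3^{1+l/2}$ possible outputs. They therefore succeed on a set of $b$ of measure at most $6(\sqrt3/2)^l$. These measures are summable, and the Borel–Cantelli lemma applies. □

For a randomized method, the same statement holds for each fixed random seed.

## 6. Conclusions

The LSPPAD method cannot in general recover the multipliers of (3), but its information and its storage are sufficient for that task. With evaluations alone and a fixed number of vectors, every solvable, everywhere defined, piecewise affine monotone inclusion can be solved in the optimal order of $\log(1/\varepsilon)$ evaluations.

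The result concerns complexity, and we make no claim of practical efficiency. The constant depends on the instance, including the probability of drawing a good triple, which may be very small for degenerate problems. We have not treated set constraints, curved discontinuities, or rounding errors.
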